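# Towards Understanding Which Minima Lookahead Can Hold: A Topological Threshold at α = 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead runs $k$ steps of SGD and then moves its slow weights a fraction $\alpha$ of the way to the result. This interpolation is usually regarded as stabilizing. We ask whether lookahead at least stays in the minima in which SGD stays. For Gaussian gradient noise, a small learning rate $\eta$ and $k\gg1/\eta$, the answer is decided by topology. If $\alpha\le 1/2$, then on every analytic loss, lookahead holds a compact component of local minima for an exponentially long time if and only if that component is a single point. The constant $1/2$ is optimal.

Under a local Polyak-Łojasiewicz (PL) condition, SGD's escape exponent of order $1/\eta$ is replaced by one of order $1/(\eta^2k)$, however deep the minimum is. On a four-layer linear network with weight decay and $k\ge\eta^{-2}$, lookahead collapses to the zero predictor in polynomial time from every initialization, while SGD keeps the global minimum. Finally, the local regularizer of Zhou et al., with weight $\beta$, restores an escape exponent of exact order $\beta/\eta$.

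## 1 Introduction

Zhou et al. [2] explain the test performance of lookahead [1] by bounding its excess risk on convex problems and under a global PL condition. They also propose stagewise locally-regularized lookahead (SLRLA), and they name general nonconvex problems as the main case left open.

Such problems have several basins, and their minima need not be isolated. For example, a product $W_2W_1$ and its weight decay penalty are unchanged by a rotation of the hidden units. Minima then form compact curved sets, which we call valleys. SGD stays near a valley for a time exponential in $1/\eta$. This raises a question that comes before any comparison of risks: *does lookahead stay in the valleys in which its own inner optimizer stays?*

The fast weights diffuse along a valley, while the slow step follows a chord, so some increase in loss is to be expected. We show that for $\alpha\le1/2$, which includes the common default value, no basin of any depth or shape contains all the points reached in this way.

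**Contributions.** First, we give a necessary and sufficient condition for lookahead to hold a valley. We prove that it fails for every valley other than a point when $\alpha\le1/2$. Second, we determine the escape exponent under a local PL condition. Third, we give a learning problem on which the escape raises the excess risk to a constant in polynomial time. Fourth, we show that the regularizer in SLRLA prevents this.

For $\alpha\le1/2$, $k\gg1/\eta$ and a valley that is not a point, the escape times are as follows.

| Method | Valley | Logarithm of the mean escape time |
|---|---|---|
| SGD | analytic or PL | $\Omega(1/\eta)$ |
| Lookahead | analytic or PL | $O(1/(\eta^2k)+\eta^{-1/2})$ |
| Lookahead, $k\ll\eta^{-2}$ | PL | $\Theta(1/(\eta^2k))$ |
| Lookahead, $k\gtrsim\eta^{-2}$ | PL | $O(1)$ |
| Locally-regularized lookahead | PL | $\Theta(\beta/\eta)$ |

## 2 Related Work

**Analysis of lookahead.** Wang et al. [3] prove convergence on nonconvex losses when $(1-\alpha)\eta k$ is small. Pushkin and Barba [4] derive an implicit regularizer by expanding in the learning rate. Li and Lei [5] sharpen the convex bounds of [2], and Agarwala [6] studies high-dimensional linear regression. Zhang et al. [7] relate lookahead to flat minima through experiments and an analogy with local entropy. These works do not estimate the time spent near non-isolated minima.

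**Noise near minima.** Exponential escape times are classical [8], and Azizian et al. [9] develop the corresponding large deviation theory for SGD. Motion along a manifold of minima is described in [10, 11], whose use of the gradient-flow limit map we borrow. The closest works to ours are those of Gu et al. [12, 13], who study Local SGD with $k\asymp1/\eta$ and $k\asymp1/\eta^2$. They compute a drift along the manifold, whereas we study escape from its basin.

**Interpolation and collapse.** Loss barriers between trained networks are well documented [14]. With weight decay, the origin is a local minimum of deep linear networks [15]. Chen et al. [16] obtain collapse of SGD from noise that vanishes on invariant sets. Our noise is constant, and the collapse is caused by the slow step. Our threshold combines two classical ideas: Eckmann's obstruction to continuous means [17] and Kakeya's observation on subsums of series [18].

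## 3 Notations and Preliminaries

Let $F\in C^\infty(\mathbb R^d)$ be the empirical risk, including any weight decay. Fix $\alpha\in(0,1]$ and $\sigma>0$. Round $t$ of lookahead sets $v_0=\theta_{t-1}$ and computes

$$v_{j+1}=v_j-\eta\nabla F(v_j)+\eta\sigma\xi_j\quad(0\le j<k),\qquad \theta_t=(1-\alpha)\theta_{t-1}+\alpha v_k,\tag{1}$$

with fresh independent $\xi_j\sim N(0,I_d)$. The case $\alpha=1$ is SGD. All limits are taken with

$$\eta\to0,\qquad \eta k\to\infty,\qquad k\le\eta^{-p}\ \text{ for some fixed }p.\tag{2}$$

We write $s=\sigma^2\eta^2k$ for the noise variance per coordinate accumulated in one round. Positive constants $c,C$ do not depend on $\eta$ or $k$, and inequalities are asserted for small $\eta$.

A **valley** is a nonempty compact connected set $M$ on which $F$ has a constant value $F^*$, with $F>F^*$ elsewhere in some neighborhood of $M$. We always assume one of the following.

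- **Analytic valley:** $F$ is real analytic near $M$. Singular sets $M$ and degenerate Hessians are allowed.
- **PL valley:** $\|\nabla F\|^2\ge2\mu(F-F^*)$ near $M$, for some $\mu>0$.

The **basin** $\mathcal B$ consists of the points whose gradient flow converges to a point of $M$. We denote that point by $\Phi(x)$. Let $d_M$ be the distance along paths in $M$, and let $D$ be the diameter of $M$ in this distance.

A **region** is a bounded open set $\mathcal U$ with $M\subset\mathcal U$ and $\overline{\mathcal U}\subset\mathcal B$. For $\theta_0\in M$, put

$$T_{\mathcal U}=\min\{t:\theta_t\notin\mathcal U\}.$$

We say that lookahead **holds** $M$ if $\liminf\eta\log\mathbb E T_{\mathcal U}>0$ for some region $\mathcal U$.

## 4 Escape Analysis of Lookahead

### 4.1 Results on General Valleys

If every inner loop ended exactly on $M$, the slow weights would lie in the compact set

$$S_\alpha=\Big\{\sum_{j\ge0}\alpha(1-\alpha)^jy_j:\ y_j\in M\Big\}.$$

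It contains $M$ and satisfies $S_\alpha=(1-\alpha)S_\alpha+\alpha M$.

**Theorem 1.** *Let $\mathcal U$ be a region.*

1. *If $S_\alpha\subset\mathcal U$, then $\mathbb P(T_{\mathcal U}\le T)\le Te^{-c/\eta}$ for all $T$.*
2. *If $S_\alpha\not\subset\overline{\mathcal U}$, then $\log\mathbb E T_{\mathcal U}\le C\big(1/(\eta^2k)+\eta^{-1/2}\big)$.*

*Consequently, lookahead holds $M$ if and only if $S_\alpha\subset\mathcal B$.*

In particular, SGD holds every valley, and lookahead holds every isolated minimum. The criterion appears to depend on the shape of the basin. For $\alpha\le1/2$ it does not.

**Theorem 2.** *If $\alpha\le1/2$, then lookahead holds $M$ if and only if $M$ is a point. If $\alpha>1/2$, then lookahead holds the unit sphere for $F(\theta)=(\|\theta\|^2-1)^2$ in every dimension $d\ge2$.*

Appendices C.1 and C.2 contain the proofs.

### 4.2 Results under the Local PL Condition

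A **plan** is a finite sequence with $x_t=(1-\alpha)x_{t-1}+\alpha y_t$, where $x_{t-1}\in\mathcal B$ and the targets $y_t$ lie in $M$. Its **cost** is

$$\sum_t d_M\big(\Phi(x_{t-1}),y_t\big)^2 .$$

Let $\Gamma^+$ be the infimum cost of plans that start in $M$ and end outside $\overline{\mathcal U}$. Let $\Gamma^-$ be the limit, as $\epsilon\downarrow0$, of the infimum cost of plans that start in $M$ and end within $\epsilon$ of $\mathcal U^c$.

**Theorem 3.** *Let $M$ be a PL valley and $S_\alpha\not\subset\overline{\mathcal U}$.*

1. *If $s$ is bounded away from zero, then $\mathbb E T_{\mathcal U}=O(1)$.*
2. *If $s\to0$, then $\log\mathbb E T_{\mathcal U}=\Theta(1/s)$.*
3. *Suppose that $s\to0$, and that every orbit of $x\mapsto(1-\alpha)x+\alpha\Phi(x)$ remaining in $\overline{\mathcal U}$ approaches $M$. Then*
$$\frac{\Gamma^--o(1)}{2\sigma^2\eta^2k}\le\log\mathbb E T_{\mathcal U}\le\frac{\Gamma^++o(1)}{2\sigma^2\eta^2k}.$$

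*For $\alpha=1/2$ we always have $\Gamma^+\le D^2$, and the constant in this inequality is optimal.*

Appendix C.3 contains the proof. If $\overline{\mathcal U}\subset\mathcal U'$, then $\Gamma^+(\mathcal U)\le\Gamma^-(\mathcal U')$. Thus $\Gamma^-=\Gamma^+$ for all but countably many members of a strictly nested family of regions.

Multiplying $F$ by a positive constant changes neither $\Phi$ nor $\Gamma^\pm$. Making the valley deeper therefore leaves lookahead's exponent unchanged, while it multiplies the classical exponent of SGD.

### 4.3 Excess Risk on a Deep Linear Network

Consider $n$ independent samples with $x_i\in\{\pm1\}$ and $y_i=x_i+\zeta_i$. The noise $\zeta_i$ is centered, independent of $x_i$, and bounded by $1/2$ in absolute value. We fit the predictor $x\mapsto\Pi(\theta)x$, where $\Pi(\theta)=W_4W_3W_2W_1$ and all hidden widths equal $r\ge2$. Up to a constant, the squared loss with weight decay is

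$$F(\theta)=\tfrac12(\Pi(\theta)-\hat\mu)^2+\tfrac\lambda2\|\theta\|^2,\qquad \hat\mu=\tfrac1n\textstyle\sum_ix_iy_i\in[\tfrac12,\tfrac32].\tag{3}$$

The excess prediction risk is $\frac12(\Pi(\theta)-1)^2$.

**Theorem 4.** *Fix the sample and $0<\lambda\le1/12$. The global minimizers of (3) form a PL valley $M$, on which the excess risk is at most $(\hat\mu-1)^2+6\lambda^2$.*

*Let $\alpha\le1/2$ and $k\ge\eta^{-2}$. For every $\theta_0\in\mathbb R^d$ there is $q_0$ such that, for each fixed $q\ge q_0$ and $T=\lceil\eta^{-q}\rceil$, lookahead satisfies $\theta_T\to0$ in probability. Its excess risk therefore tends to $1/2$ in probability.*

*If SGD starts in the basin of $M$ and takes the same $kT$ steps, its distance to $M$ tends to zero in probability.*

Appendix C.4 contains the proof. The risk bound on $M$ has expectation at most $1/(4n)+6\lambda^2$. Lookahead loses this accuracy even when it is initialized at a global minimizer.

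## 5 Locally-Regularized Lookahead

One stage of SLRLA [2] runs lookahead on

$$F_\beta(\theta)=F(\theta)+\tfrac\beta2\|\theta-\theta_0\|^2,$$

where $\theta_0$ is the starting point of the stage. We take $\theta_0\in M$ and keep the same regions.

**Theorem 5.** *Let $M$ be a PL valley and $S_\alpha\not\subset\overline{\mathcal U}$. There are $\beta_0,c,C>0$ such that, for every fixed $\beta\in(0,\beta_0]$,*

$$c\beta\le\liminf\eta\log\mathbb E T_{\mathcal U}\le\limsup\eta\log\mathbb E T_{\mathcal U}\le C\beta .$$

*Moreover, the probability of leaving any fixed ball centered at $\theta_0$ within $T$ rounds is at most $C'kTe^{-c'\beta/\eta}$, with constants depending on the ball.*

Appendix D contains the proof. The whole exponential barrier is thus supplied by the regularizer. On problem (3), a regularized stage started on $M$ keeps the risk bound $(\hat\mu-1)^2+6\lambda^2+o(1)$ with probability tending to one, for any polynomial number of rounds.

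## 6 Conclusion

With long inner loops and $\alpha\le1/2$, the only valleys that lookahead holds are single points. The resulting escape can take polynomial time and can destroy a good predictor. Local regularization prevents it, which gives SLRLA a role beyond the risk bounds for which it was proposed.

The appendices are arranged as follows. Appendix A states the limits of the analysis, Appendix B collects auxiliary lemmas, and Appendices C and D prove the results of Sections 4 and 5.

## A Limitation Discussion

We assume isotropic Gaussian noise. Minibatch noise may be much weaker along a valley. Regime (2) does not cover a fixed small $k$, and our constants depend on the loss and the dimension.

Leaving every region does not by itself imply settling in another basin. Theorem 4 proves this stronger conclusion for one model. For singular analytic valleys we give only an upper bound on the escape time. Finally, Theorem 5 treats a single stage of SLRLA.

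## B Auxiliary Lemmas

**Lemma 1 (known facts).**

1. *[19] The basin $\mathcal B$ is open. On its compact subsets, gradient flow converges to $\Phi$ uniformly, along trajectories of uniformly bounded length. In particular, $\Phi$ is continuous.*
2. *The valley $M$ is homeomorphic to a finite simplicial complex, and $D<\infty$. If $M$ is not a point, then $H^m(M;\mathbb F_2)\ne0$ for some $m\ge1$.*
3. *[23, 24, 11] A PL valley is a smooth closed submanifold, and $\nabla^2F$ is positive definite on its normal spaces. The map $\Phi$ is $C^2$ on $\mathcal B$, with Jacobian satisfying $\partial\Phi\,\nabla F=0$. On $M$, the matrix $\partial\Phi$ is the orthogonal projection onto the tangent space.*

Part 1 is the standard consequence of the Łojasiewicz gradient inequality, which holds under either assumption. For PL valleys, part 2 follows from part 3. For analytic valleys, its three assertions come from [20], from [21], and from the mod 2 fundamental class of a real analytic set [22].

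**Lemma 2.** *For each compact $\mathcal K\subset\mathcal B$ there is a compact $\mathcal K'\subset\mathcal B$ with the following property. Given $\delta>0$, there are $h_0,b_0,c>0$ such that, for $v_0\in\mathcal K$, with probability at least $1-e^{-c/\eta}$,*

$$v_j\in\mathcal K'\ \ (j\le k),\qquad \operatorname{dist}(v_j,M)\le\delta\ \ (h_0/\eta\le j\le k).$$

*This remains true if each step receives an extra predictable displacement, of norm at most $b_0\eta$ while $v_j\in\mathcal K'$.*

*Proof.* Enlarge $\mathcal K$ to contain a neighborhood of $M$. Let $\mathcal K'\subset\mathcal B$ be a compact neighborhood of its forward orbit under the flow. We may shrink $\delta$ so that the $\delta$-neighborhoods of $M$ and of this orbit lie in $\mathcal K$ and $\mathcal K'$, respectively. Choose $h_0$ so that the flow from $\mathcal K$ is within $\delta/2$ of $M$ from time $h_0$ on.

Consider a window of $2\lceil h_0/\eta\rceil$ steps starting in $\mathcal K$. For small $b_0$, Gronwall's inequality keeps the iterates within $\delta/2$ of the flow unless a partial sum of $\eta\sigma\xi_j$ exceeds a fixed constant. That event has probability at most $e^{-c/\eta}$. The midpoint of a successful window lies in $\mathcal K$ and starts the next window. A union bound over polynomially many windows finishes the proof. ∎

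We also use a standard change of measure. Adding predictable displacements $u_j$ to the inner steps produces a law $\mathbb Q$ with relative entropy $\mathrm{KL}=\sum_j\mathbb E_{\mathbb Q}\|u_j\|^2/(2\sigma^2\eta^2)$. By data processing, every event $A$ satisfies

$$\log\mathbb P(A)\ge-\frac{\mathrm{KL}+\log2}{\mathbb Q(A)}.\tag{4}$$

**Lemma 3.** *Fix a compact set, $a_0>0$ and $\delta\in(0,1)$. Let $H=m\eta\in[1/2,1/\eta]$. Let $\gamma$ be a Lipschitz path in that set, defined on $[0,H]$, with $\|\dot\gamma+\nabla F(\gamma)\|\le a\le a_0$ almost everywhere. Run the inner loop on $F_\beta$, $0\le\beta\le1$, from $v_0=\gamma(0)$. Then*

$$\log\mathbb P\big(\|v_m-\gamma(H)\|\le\delta\big)\ge-CH\Big(1+\frac{a^2+\beta^2}{\eta}\Big).$$

*Proof.* Put $\gamma_j=\gamma(j\eta)$ and $e_j=v_j-\gamma_j$. Until $\|e_j\|$ first exceeds $\delta$, add

$$u_j=\gamma_{j+1}-\gamma_j+\eta\nabla F_\beta(v_j)-\eta e_j .$$

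Up to that time, $e_{j+1}=(1-\eta)e_j+\eta\sigma\xi_j$. This recursion defines Gaussian vectors with coordinate variance at most $\sigma^2\eta$. Hence $\max_{j\le m}\|e_j\|\le\delta$ with $\mathbb Q$-probability at least $1/2$.

Since $\nabla F$ is locally Lipschitz, $\|u_j\|\le C\eta(a+\beta+\eta+\|e_j\|)$. Thus $\mathrm{KL}\le Cm(a^2+\beta^2+\eta)$, and (4) applies. ∎

A **descent curve** is a rectifiable curve made of gradient trajectories and arcs of critical points, and ending at a critical point. Traversing it at speed $\|\nabla F\|+a$ and then resting gives a path as in Lemma 3.

**Lemma 4.** *Let $M$ be a PL valley, let $\mathcal K\subset\mathcal B$ be compact, and let $\delta>0$ be small. For $v_0=x\in\mathcal K$ and $y\in M$, put $\ell=d_M(\Phi(x),y)$ and $P=\mathbb P(\|v_k-y\|\le\delta)$. The following hold uniformly in $x$ and $y$.*

1. $\log P\ge-C_\delta(1+1/s)$.
2. *If $s\to0$, then $-\ell^2-o(1)\le2s\log P\le-\ell^2+C\delta+o(1)$, with $C$ independent of $\delta$.*

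*Proof.* We use Lemma 2 with a tolerance $\delta'$ much smaller than $\delta$, and stop all sums if its conclusion fails. For Taylor expansions, functions are extended from a neighborhood of $\mathcal K'$ with bounded first and second derivatives.

**Step 1. Lower bounds.** Take equally spaced points $\gamma_0,\dots,\gamma_k$ on a minimizing geodesic from $\Phi(x)$ to $y$, and add $u_j=\gamma_{j+1}-\gamma_j$. Then $\|u_j\|\le\ell/k=o(\eta)$, so Lemma 2 holds under $\mathbb Q$. Also $\mathrm{KL}\le\ell^2/(2s)$.

Let $z_j=\Phi(v_j)-\gamma_j$. Since $\partial\Phi\,\nabla F=0$,

$$z_{j+1}-z_j=(\partial\Phi(v_j)-I)u_j+\eta\sigma\,\partial\Phi(v_j)\xi_j+O\big(\eta^2(1+\|\xi_j\|^2)\big).$$

The vector $u_j$ is tangent at $\gamma_j$ up to $O(k^{-2})$. The first term therefore has norm at most

$$\frac Ck\big(\|z_j\|+\|v_j-\Phi(v_j)\|+k^{-1}\big).$$

After the first $h_0/\eta=o(k)$ steps, $\|v_j-\Phi(v_j)\|\le C\delta'$. On the event of Lemma 2, the inequalities of Gronwall and Doob give

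$$\|v_k-y\|\le C\delta'+o(1)+Z,\qquad \mathbb E_{\mathbb Q}Z\le C(\sqrt s+s),$$

with $Z\ge0$ and $C$ independent of $\delta'$. For $s\le1$ we obtain $\mathbb Q(\|v_k-y\|\le\delta)\ge1-C\sqrt s/\delta-o(1)$.

Now (4) proves the lower bound in part 2. It also proves part 1 for $s\le s_0$, where $s_0=s_0(\delta)$ is small. For $s>s_0$, apply this bound to the last $\lfloor s_0/(\sigma^2\eta^2)\rfloor$ steps, which start in $\mathcal K'$ with probability at least $1/2$.

**Step 2. Upper bound.** Choose a smooth $\psi:M\to\mathbb R$ within $\delta$ of $d_M(\Phi(x),\cdot)$ and with gradient norm at most $1+\delta$ [25]. By compactness, finitely many such functions serve all $x$. Put $f=\psi\circ\Phi$. Then

$$f(v_k)-f(x)=\eta\sigma\sum_j\langle\nabla f(v_j),\xi_j\rangle+O\Big(\eta^2\sum_j(1+\|\xi_j\|^2)\Big).$$

As $k=o(\eta^{-2})$, a chi-square bound shows that the remainder exceeds $\delta$ with probability at most $e^{-c/\eta^2}$. Near $M$ we have $\|\nabla f\|\le1+2\delta$. The martingale thus has conditionally Gaussian increments with total variance at most $s(1+C\delta+o(1))$.

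If $\|v_k-y\|\le\delta$, then $f(v_k)-f(x)\ge\ell-C\delta$. The exponential martingale inequality yields

$$P\le\exp\Big(-\frac{(\ell-C\delta)_+^2}{2s(1+C\delta+o(1))}\Big)+e^{-c/\eta}.$$

The last term is negligible because $s/\eta\to\infty$. ∎

## C Proofs of the Results in Sec. 4

### C.1 Proof of Theorem 1

**Step 1. Holding.** Choose $\delta$ so that the closed $\delta$-neighborhood of $S_\alpha$ lies in $\mathcal U$. By Lemma 2, an inner loop started there ends within $\delta$ of $M$, except with probability $e^{-c/\eta}$. Since $S_\alpha=(1-\alpha)S_\alpha+\alpha M$, the next slow point is again within $\delta$ of $S_\alpha$. A union bound proves part 1.

**Step 2. Reaching a prescribed target.** For later use, we allow the objective $F_\beta$ with $0\le\beta\le\beta_0$. Here $\beta_0\le1$ is small enough that Lemma 2 keeps inner loops started in $\overline{\mathcal U}$ inside $\mathcal K'$. Let $H$ be $\min\{\eta k,\eta^{-1/2},1/\beta\}$, rounded down to a multiple of $\eta$.

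Start a round in $\mathcal U$ and fix $y\in M$. With probability at least $1/2$, the fast point lies in $\mathcal K'$ when $H/\eta$ steps remain. Its gradient trajectory, followed by a path in $M$ to $y$, is a descent curve. By Lemma 1, these curves lie in a fixed compact set and have length at most a constant $L_0$. At speed $\|\nabla F\|+L_0/H$, the curve is completed by time $H$.

For any fixed $\delta\in(0,1)$, Lemma 3 therefore shows that the inner loop ends within $\delta$ of $y$ with probability at least $P_0$, where

$$\log\frac1{P_0}\le C\Big(H+\frac1{H\eta}+\frac{H\beta^2}\eta\Big)\le C\Big(\frac1{\eta^2k}+\frac1{\sqrt\eta}+\frac\beta\eta\Big).\tag{5}$$

**Step 3. Escape.** Take $z=\sum_j\alpha(1-\alpha)^jy_j$ at distance greater than $2\delta$ from $\overline{\mathcal U}$. Choose $m$ with $(1-\alpha)^m\operatorname{diam}(\mathcal U\cup S_\alpha)\le\delta$.

If $m$ consecutive inner loops end within $\delta$ of $y_{m-1},\dots,y_0$, the slow point ends within $2\delta$ of $z$. Step 2 applies as long as the slow point remains in $\mathcal U$. From every point of $\mathcal U$, escape within $m$ rounds thus has probability at least $P_0^m$. Hence

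$$\mathbb E T_{\mathcal U}\le mP_0^{-m}.\tag{6}$$

Taking $\beta=0$ proves part 2.

Finally, if the compact set $S_\alpha$ lies in $\mathcal B$, then it lies in some region, and part 1 applies. Otherwise part 2 applies to every region and gives $\log\mathbb E T_{\mathcal U}=o(1/\eta)$. ∎

### C.2 Proof of Theorem 2

**Step 1. The set $S_\alpha$ contains every midpoint.** Let $\alpha\le1/2$ and $w_j=\alpha(1-\alpha)^j$. Choose $\epsilon_j\in\{\pm1\}$ opposite in sign to $r_j=\sum_{i<j}\epsilon_iw_i$, and arbitrarily if $r_j=0$. If $|r_j|\le(1-\alpha)^j$, then

$$|r_{j+1}|\le\max\{|r_j|-w_j,\ w_j\}\le(1-\alpha)^{j+1}.$$

By induction,

$$\sum_{j\ge0}\epsilon_j\,\alpha(1-\alpha)^j=0.\tag{7}$$

The weights therefore split into two groups, each of sum $1/2$. Assigning $x$ to one group and $y$ to the other gives $(x+y)/2\in S_\alpha$ for all $x,y\in M$.

**Step 2. Some midpoint lies outside the basin.** Suppose that $M$ is not a point and that all midpoints lie in $\mathcal B$. Then

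$$A(x,y)=\Phi\big((x+y)/2\big)$$

is a continuous map $M\times M\to M$ with $A(x,y)=A(y,x)$ and $A(x,x)=x$. Eckmann's argument [17] rules out such a map, as follows.

By Lemma 1, there is a least $m\ge1$ with $H^m(M;\mathbb F_2)\ne0$. Take a nonzero class $u$ in this group. By connectedness, minimality of $m$ and the Künneth formula,

$$A^*u=u_1\otimes1+1\otimes u_2 .$$

Symmetry gives $u_1=u_2$. Restriction to the diagonal then gives $u=u_1+u_2=0$, a contradiction.

Thus $S_\alpha\not\subset\mathcal B$ unless $M$ is a point, in which case $S_\alpha=M$. Theorem 1 proves the first assertion.

**Step 3. Sharpness.** For the sphere, $\mathcal B=\mathbb R^d\setminus\{0\}$. Every point of $S_\alpha$ has norm at least $\alpha-(1-\alpha)$, which is positive when $\alpha>1/2$. ∎

### C.3 Proof of Theorem 3

Lemma 4(1) lets us take $\log(1/P_0)\le C(1+1/s)$ in (6). This proves part 1 and the upper bound in part 2. Following the targets of Appendix C.1 until the first exit from $\overline{\mathcal U}$ also shows $\Gamma^+<\infty$. From now on, let $s\to0$.

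**Step 1. Probabilities of plans.** Suppose that $m$ inner loops end within $\delta$ of $y_1,\dots,y_m$. Then the slow weights stay within $\delta$ of the plan with these targets, provided they start within $\delta$ of it. Assume that its points before the last lie in a fixed compact subset of $\mathcal B$. Since $\Phi$ and $d_M$ are Lipschitz there, Lemma 4(2) and the Markov property give this event probability

$$\exp\Big(-\frac{\text{cost}+O(m\delta)+o(1)}{2s}\Big).\tag{8}$$

Cover a neighborhood of $M$ by finitely many $\delta$-balls centered on $M$. By Lemma 2, the probability of missing them all is negligible on this scale. Sum (8) over the balls, let $\delta\downarrow0$, and use compactness.

This gives the following bound, uniformly in the starting point. A closed set of $m$-round trajectories, with all points before the last in $\overline{\mathcal U}$, has probability at most $\exp(-(\Gamma-o(1))/(2s))$ if every plan in it costs at least $\Gamma$.

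**Step 2. Upper bound in part 3.** From $x\in\overline{\mathcal U}$, first follow the zero-cost plan $y_t=\Phi(x_{t-1})$. By hypothesis, it leaves $\overline{\mathcal U}$ or comes within any given $\epsilon$ of a point $y_0\in M$.

In the second case, take $N$ equally spaced targets on a geodesic from $y_0$ to the start of a nearly optimal plan for $\Gamma^+$. Along this stretch,

$$\|x_t-y_t\|\le(1-\alpha)^t\epsilon+D/(\alpha N),$$

so it costs $O(\epsilon^2+1/N)$. Then use the targets of the nearly optimal plan. By continuity, the resulting plan ends outside $\overline{\mathcal U}$ at a cost arbitrarily close to $\Gamma^+$.

Each such plan also works from a neighborhood of $x$, and finitely many neighborhoods cover $\overline{\mathcal U}$. Formula (8) and the argument for (6) prove the upper bound.

**Step 3. Lower bound in part 3.** Let $M_\epsilon$ be the open $\epsilon$-neighborhood of $M$. No infinite zero-cost plan stays in the compact set $\overline{\mathcal U}\setminus M_\epsilon$. By compactness, plans of some fixed length in this set have cost bounded below by a positive constant. Hence there is $m$ such that every $m$-round plan in it costs at least $\Gamma^-$.

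Next, take a plan from $\overline{M_\epsilon}$ to $\mathcal U^c$, stopped at its first exit. Move its start to a nearest point of $M$ and keep its targets. Its points move by at most $(1-\alpha)^t\epsilon$, so its cost changes by $O(\epsilon)$. The original cost is therefore at least $\Gamma^--\omega(\epsilon)$, where $\omega(\epsilon)\downarrow0$.

If $T_{\mathcal U}=t$, then the last $m+1$ rounds contain either a passage from $M_\epsilon$ to $\mathcal U^c$ or $m$ rounds in $\overline{\mathcal U}\setminus M_\epsilon$. By Step 1, uniformly in $t$,

$$\mathbb P(T_{\mathcal U}=t)\le(m+2)\exp\Big(-\frac{\Gamma^--\omega(\epsilon)-o(1)}{2s}\Big).$$

A positive integer random variable whose atoms are at most $b$ has mean at least $1/(2b)$. Letting $\epsilon\downarrow0$ proves the lower bound.

**Step 4. Lower bound in part 2.** By Lemma 1(3), $\|x-\Phi(x)\|/\operatorname{dist}(x,M)\to1$ as $x$ approaches $M$. In a sufficiently thin tube $M_\rho\subset\mathcal U$, plans therefore satisfy

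$$\operatorname{dist}(x_t,M)\le(1-\alpha/2)\operatorname{dist}(x_{t-1},M)+\alpha\,d_M(\Phi(x_{t-1}),y_t).$$

So this tube satisfies the hypothesis of part 3. Reaching distance $\rho/2$ from $M$ requires a round of cost at least $\rho^2/16$, so its constant $\Gamma^-$ is positive. Now use $T_{\mathcal U}\ge T_{M_\rho}$.

**Step 5. The case $\alpha=1/2$.** By Appendix C.2, some midpoint lies outside $\mathcal B$. It is reached by a one-round plan of cost at most $D^2$.

For the sphere, take $\mathcal U=\{\rho<\|\theta\|<2\}$ with $\rho<1/2$. Plans from $M$ stay in the unit ball, so an escaping round has $\|x_{t-1}+y_t\|<2\rho$. Its cost is at least $(\pi-\arcsin2\rho)^2$, which tends to $D^2=\pi^2$ as $\rho\downarrow0$. ∎

### C.4 Proof of Theorem 4

**Step 1. Critical points.** By homogeneity,

$$\langle\nabla F,\theta\rangle=4\Pi(\Pi-\hat\mu)+\lambda\|\theta\|^2\ge\lambda\|\theta\|^2-\hat\mu^2.\tag{9}$$

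Every nonzero critical point thus has $\Pi>0$. On $\{\Pi>0\}$, let $u_i$ be the unit vector along $W_i\cdots W_1$, with $u_0=u_4=1$. Write $W_i=\rho_iu_iu_{i-1}^\top+E_i$, where $\rho_i>0$ and $E_iu_{i-1}=0$. This is a smooth change of variables, in which

$$F=g(\rho_1,\dots,\rho_4)+\frac\lambda2\sum_i\|E_i\|^2,\qquad g=\frac12\Big(\prod_i\rho_i-\hat\mu\Big)^2+\frac\lambda2\sum_i\rho_i^2 .$$

The critical points have $E_i=0$ and $\rho_i=\rho$ for all $i$, where $(\hat\mu-\rho^4)\rho^2=\lambda$. The maximum of the left side is $2(\hat\mu/3)^{3/2}>1/12$. There are therefore two simple positive roots $\rho_-<\rho_+$, and $\rho_+^2\ge1/\sqrt6$. They give connected critical manifolds $M_-$ and $M$, each a product of three spheres $S^{r-1}$.

The Hessian of $g$ at these points has eigenvalues $2\lambda$ and $4\rho^6-2\lambda$. The latter is nonzero because the roots are simple. At the origin, the Hessian of $F$ is $\lambda I$. All three critical components are thus nondegenerate in their normal directions. Near each component, with critical value $F_c$,

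$$|F-F_c|\le C\|\nabla F\|^2.\tag{10}$$

The loss is even, so $M=-M$. Fix $y\in M$ and put $t_*=\rho_-/\rho_+$. On the line through $y$, the gradient is parallel to $y$. Thus $ty$ lies in the basin $\mathcal B_0$ of the origin if $|t|<t_*$, and in the basin $\mathcal B$ of $M$ if $|t|>t_*$. In particular, $F$ is larger on $M_-$ than at the origin.

Since $\min F\le2\lambda\sqrt{\hat\mu}<\hat\mu^2/2=F(0)$, the global minimizers are exactly $M$. There $\hat\mu-\Pi=\lambda/\rho_+^2\le\sqrt6\lambda$, which gives the risk bound. The assertion about SGD is Lemma 2 with $kT$ in place of $k$.

**Step 2. One round.** Choose a ball centered at the origin that contains $\theta_0$ and has radius greater than $2\hat\mu/\sqrt\lambda$. By (9), the flow preserves this ball and eventually maps it into the ball of half the radius. The window argument of Lemma 2 and convexity of the ball keep the slow weights in it for polynomially many rounds, with probability tending to one.

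From a point in this ball, follow its gradient trajectory. If it ends on $M_-$, continue outward along the ray to $M$. Along this curve $F$ decreases, and arc length is $|dF|/\|\nabla F\|$. By (10), the part on which $\|\nabla F\|\le b$ has length at most $Cb$ for small $b$, and the total length is bounded.

Summing over dyadic values of $b$ shows that the curve is traversed at speed $\|\nabla F\|+\sqrt\eta$ in time $H=O(\log(1/\eta))$. By Lemma 3, the fast weights arrive near its endpoint with probability at least $\eta^C$. At least $k/2$ steps remain, to which we apply Lemma 2 or Lemma 4(1). For each fixed small $\delta$, this gives two rules.

- From $\theta\in\mathcal B_0$, the inner loop ends within $\delta$ of $0$ with probability at least $\eta^C$.
- From $\theta\notin\mathcal B_0$, it ends within $\delta$ of either prescribed point $\pm y$ with probability at least $\eta^C$.

**Step 3. Collapse.** Take $\delta$ small and then $m$ large. After $m$ successful rounds of these types, the slow point is within $2\delta$ of the segment $[-y,y]$. Further successful rounds preserve this property.

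Next, use the targets $\epsilon_{m-1}y,\dots,\epsilon_0y$ from (7), stopping if the slow point is in $\mathcal B_0$. If all $m$ targets are used, it ends within $O(\delta)$ of the origin, hence in $\mathcal B_0$. In either case we reach a point of $\mathcal B_0$ within $2\delta$ of some $ty$ with $|t|\le1$.

Since $\mathcal B$ is open, small $\delta$ forces $|t|\le(1+\alpha)t_*$. Now aim repeatedly at the origin. The following points lie within $2\delta$ of $(1-\alpha)^jty$, and $|(1-\alpha)^jt|\le(1-\alpha^2)t_*$ for $j\ge1$. They all lie in $\mathcal B_0$ for small $\delta$, so the first rule keeps applying. After $m$ more rounds the slow point has norm at most $3\delta$.

Each block of $3m$ rounds therefore reaches this small ball with conditional probability at least $\eta^{3mC}$. For $q>3mC$, it is reached before round $T/2$ with probability tending to one.

Finally, apply Lemma 2 to the valley $\{0\}$. For any fixed $\delta'\le\delta$, all later inner loops up to round $T$ end within $\delta'$ of the origin with probability tending to one. Then $\|\theta_T\|\le\delta'+3\delta(1-\alpha)^{T/2}$, which proves $\theta_T\to0$ in probability. ∎

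## D Proof of the Result in Sec. 5

The upper bound in Theorem 5 follows from (5) and (6), whose constants do not depend on $\beta$. For the lower bound we construct a convex Lyapunov function, which the slow step respects.

**Step 1. A convex Lyapunov function.** Let

$$\Lambda(v)=\|\Phi(v)-\theta_0\|^2+F(v)-F^*.$$

By Lemma 1(3), its Hessian at $\theta_0$ is twice the tangent projection plus $\nabla^2F(\theta_0)$, and so is positive definite. Take any sufficiently small ball $B\subset\mathcal U$ centered at $\theta_0$. On $B$, the function $\Lambda$ is strongly convex. Moreover, $\Lambda$, $\|\nabla\Lambda\|^2$ and $\langle\nabla\Lambda,v-\theta_0\rangle$ are all comparable to $\|v-\theta_0\|^2$. Since $\partial\Phi\,\nabla F=0$,

$$\langle\nabla\Lambda,\nabla F_\beta\rangle=\|\nabla F\|^2+\beta\langle\nabla\Lambda,v-\theta_0\rangle\ge c_0\beta\|\nabla\Lambda\|^2\quad\text{on }B.$$

**Step 2. An inner step.** Choose $a>0$ so that $\{v\in B:\Lambda(v)\le a\}$ lies in the ball of half the radius. Stop the process when a fast point has $\Lambda>a$. Kill it if some $\|\xi_j\|>\eta^{-1/2}$, which has probability at most $2^{d/2}e^{-1/(4\eta)}$ per step. All surviving iterates lie in $B$.

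Put $q=c_0\beta/(2\sigma^2\eta)$, $V=e^{q\Lambda}$ and $G=\|\nabla\Lambda(v_j)\|^2$. Taylor's theorem, the Cauchy–Schwarz inequality and Gaussian moment formulas give

$$\begin{aligned}\mathbb E[V(v_{j+1});\text{ survival}\mid v_j]&\le V(v_j)\exp\big(-q\eta c_0\beta G+q^2\eta^2\sigma^2G+Cq\eta^2\big)\\&=V(v_j)\exp\big(q\eta(C\eta-c_0\beta G/2)\big).\end{aligned}$$

The exponent is positive only if $G\le C\eta/\beta$, in which case $q\Lambda(v_j)\le C$. So the right side is at most $V(v_j)+C$.

**Step 3. The slow step.** During round $t$, track

$$Y=(1-\alpha)V(\theta_{t-1})+\alpha V(v_j),$$

with $Y=0$ after killing. Initially $Y=1$. Its expected increase in an inner step is at most $C$. It does not increase in a slow step, because $V$ is convex. At stopping, $Y\ge\alpha e^{qa}$. Markov's inequality therefore bounds the probability of leaving $B$ within $T$ rounds by

$$\alpha^{-1}(1+CkT)e^{-qa}+2^{d/2}kTe^{-1/(4\eta)}\le C'kTe^{-c'\beta/\eta}.$$

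This proves the last assertion of the theorem. Since $\eta\log k\to0$, it also gives $\liminf\eta\log\mathbb E T_{\mathcal U}\ge c'\beta$. ∎
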